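# Averaging rough curves: The quadratic variation of 2-Wasserstein barycenters

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how rough the sample paths of a 2-Wasserstein barycenter of random curves are. For any finite population of square-integrable Itô processes, Gaussian or not, the volatility of the barycenter over $L^2$ is the weighted mean of the individual volatilities. For curves in $\mathbb R^d$, the mean is replaced by the Wasserstein barycenter of the diffusion matrices. No causality constraint is placed on the transport, and no regularity is required of the coefficients. The same law holds for the $k$-th derivative of smoother curves, which covers GP regression with half-integer Matérn kernels. When the fluctuations occur on a regular fractal set of times of dimension $D$, the law holds for all populations if and only if $D\ge (2k+1)/(2k+2)$. Below this threshold, two Gaussian processes can have the same law on an interval on which their barycenter vanishes identically.

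## 1 Introduction

*Gaussian processes* (GPs) describe a curve together with its uncertainty. Mallasto and Feragen [12] proposed to summarize a population of GPs by its barycenter in the 2-Wasserstein metric over $L^2$, on the grounds that an average should retain the variation inherent in the data. They illustrate this with confidence bands for temperature curves. A band, however, does not say how a curve moves inside it. We ask whether the barycenter also retains the fluctuations from one instant to the next.

Consider two curves $f_i(t)=\int_0^t\sigma_i\,dW_i$ with deterministic $\sigma_i>0$, say one volatile in winter and one in summer. Their barycenter is the law of $(f_1+f_2)/2$ under an optimal coupling. Depending on the coupling, the volatility of this average can be anything from $|\sigma_1-\sigma_2|/2$ to $(\sigma_1+\sigma_2)/2$. The upper value is attained by $W_1=W_2$, but that coupling is not optimal unless $\sigma_1/\sigma_2$ is constant (Sec. 4). Convergence of finite-dimensional approximations does not settle the matter either, since every law on $L^2$ with finite second moment is a $W_2$-limit of laws of smooth curves.

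**We contribute** i) an exact formula for the quadratic variation of the barycenter, which in this example gives the upper value, and which holds for any number of Itô curves with random, possibly degenerate coefficients; and ii) the sharp condition on the dimension of the set of fluctuation times under which the formula is valid.

**Related work.** Existence, uniqueness and stability of GP barycenters are studied in [12, 14, 15], building on [1]. Commuting covariances are averaged through their square roots, which answers our question in that case; see [9] for the related distance formula for stationary processes. For general covariance matrices, the barycenter lies below the arithmetic mean but is not monotone in its arguments [4]. The lower bound on its smallest eigenvalue in [2] becomes trivial for compact operators.

The results closest to ours concern other transport problems. In *adapted* transport, where couplings must respect time, the synchronous coupling is optimal for classes of scalar diffusions [3, 5], and the distance between GPs is explicit [11]. In discrete time, adapted Gaussian barycenters under a martingale constraint are expressed through barycenters of increments [10]. In [7, 8], the cost is the Cameron–Martin norm or the quadratic variation itself. In our problem the couplings are unconstrained, the cost does not control increments, and stochastic calculus is not available for the coupled processes. To our knowledge, the formula is new even for the two GPs above. The proof uses the transport-entropy method of Marton [13] and Talagrand [16] to detach the high frequencies of each curve from its low frequencies.

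**Structure.** Sec. 2 collects the definitions and tools. In Sec. 3 we state and prove the formula, and then show that its dimension condition is sharp. Sec. 4 gives examples, and Sec. 5 discusses what remains open.

## 2 Prerequisites

**Barycenters.** Let $\mathcal H=L^2([0,1];\mathbb R^d)$, with norm $\|\cdot\|$. We write $|\cdot|$ for Euclidean and Frobenius norms. Fix weights $\xi_i>0$ with $\sum_{i=1}^N\xi_i=1$. A *barycenter* of $\mu_1,\dots,\mu_N\in\mathcal P_2(\mathcal H)$ minimizes $\mu\mapsto\sum_i\xi_iW_2^2(\mu_i,\mu)$.

Call a coupling $(f_1,\dots,f_N)$ of the $\mu_i$ *optimal* if it maximizes $\mathbb E\|\bar f\|^2$, where $\bar f=\sum_i\xi_if_i$. Optimal couplings exist by tightness, and the barycenters are exactly the laws of $\bar f$ under them. As in [1], this follows by gluing optimal plans along $\mu$ and using
$$\sum_i\xi_i\|f_i-z\|^2=\sum_i\xi_i\|f_i\|^2-\|\bar f\|^2+\|\bar f-z\|^2 .$$

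**Barycenters of matrices.** Let $\sigma=(\sigma_1,\dots,\sigma_N)$ be $d\times d$ matrices and put $a_i=\sigma_i\sigma_i^T$. For a block matrix $A=(A_{ij})_{i,j\le N}$, write $\bar A=\sum_{i,j}\xi_i\xi_jA_{ij}$. Define
$$v(\sigma)=\max_{A\ge0,\ A_{ii}=a_i}\operatorname{Tr}\bar A=\max_{R\ge0,\ R_{ii}=\mathrm{Id}}\ \sum_{i,j}\xi_i\xi_j\operatorname{Tr}(\sigma_iR_{ij}\sigma_j^T).\tag{1}$$
Both maxima equal the largest value of $\mathbb E|\sum_i\xi_i\sigma_ig_i|^2$ over couplings of standard Gaussian vectors $g_i$. Hence $v^{1/2}$ is Lipschitz and $v(\sigma)\le\sum_i\xi_i|\sigma_i|^2$.

If $A$ is a maximizer, then $\mathcal N(0,\bar A)$ is a barycenter of the $\mathcal N(0,a_i)$. When $\bar A$ does not depend on the maximizer, we denote it by $\operatorname{Bar}(a_1,\dots,a_N)$. This is the case if some $a_i$ is invertible [1]. It is also the case if $d=1$, where $\operatorname{Bar}(a_1,\dots,a_N)=(\sum_i\xi_i|\sigma_i|)^2$.

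The second problem in (1) is a strictly feasible semidefinite program, so its dual is attained. Thus there are $B_i\ge0$ with $\sum_i\operatorname{Tr}B_i=v(\sigma)$ such that $\operatorname{diag}(B_i)-(\xi_i\xi_j\sigma_i^T\sigma_j)_{i,j}\ge0$. Let $\Theta$ be the square root of this difference and let $\beta_i=B_i^{1/2}$. For all $x=(x_1,\dots,x_N)\in\mathbb R^{Nd}$,
$$\Big|\sum_i\xi_i\sigma_ix_i\Big|^2=\sum_i|\beta_ix_i|^2-|\Theta x|^2,\qquad |\Theta|^2\le\sum_i|\beta_i|^2=v(\sigma).\tag{2}$$

**Clocks and Itô curves.** A *clock of dimension* $D\in(0,1]$ is a probability measure $\nu$ on $[0,1]$ such that $c^{-1}r^D\le\nu([x-r,x+r])\le cr^D$ for some $c$ and all $x\in\operatorname{supp}\nu$, $r\in(0,1]$. The main example is Lebesgue measure, with $D=1$. Self-similar Cantor measures give all other dimensions.

Every interval $I$ satisfies $\nu(I)\le C|I|^D$. Moreover, among disjoint intervals of length $h$ inside an interval $J$, at most
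$$C\big(h^{-D}\nu(J)+1\big)\tag{3}$$
meet $\operatorname{supp}\nu$. Indeed, their threefold enlargements have bounded overlap, and each has mass at least $c^{-1}h^D$.

A *Brownian motion with clock $\nu$* is a continuous adapted process $W$ in $\mathbb R^d$, started at $0$, whose increment over $[s,t]$ is $\mathcal N(0,\nu([s,t])\mathrm{Id})$ and independent of $\mathcal F_s$.

**Definition 1.** *An Itô curve of order $k\ge0$ with clock $\nu$ is a process $f$ with $C^k$ paths and square-integrable $f(0),\dots,f^{(k)}(0)$, such that*
$$df^{(k)}=b\,dt+\sigma\,dW,\qquad \mathbb E\int_0^1|b|^2dt+\mathbb E\int_0^1|\sigma|^2d\nu<\infty .$$
*Here $W$ has clock $\nu$, and the $d\times d$ volatility $\sigma$ is predictable. The drift $b$ and the initial values need not be adapted.*

For a path $x$ and an interval $I$, let $x(I)$ be the increment of $x$ over $I$. The *realized quadratic variation* is
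$$[x]^m_t=\sum_{I\subset[0,t]}x(I)\,x(I)^T,$$
where $I$ runs over the cells $[(j-1)/m,j/m]$. For a single Itô curve it is classical that $[f^{(k)}]_t^m\to\int_0^t\sigma\sigma^Td\nu$ in $L^1$.

**Information.** Let $\mathrm{MI}$ denote mutual information. Besides the chain rule, we use two facts.

First, let $U$ be a random vector in a finite-dimensional space and $\gamma$ an independent standard Gaussian vector. The Gaussian channel bound [6] states that
$$\mathrm{MI}(U;U+\gamma)\le\tfrac12\log\det(\mathrm{Id}+\mathbb E\,UU^T).\tag{4}$$

Second, let $H$ be a centered Gaussian element of $\mathcal H$ with law $\rho$ and covariance of norm at most $\lambda$. Talagrand's inequality [16] gives $W_2^2(\mu,\rho)\le2\lambda\operatorname{KL}(\mu\,|\,\rho)$ for every $\mu$. Apply this to the conditional law of $H$ given a random element $S$, and select optimal plans measurably [17, Cor. 5.22]. On an extended probability space we obtain $\tilde H\sim\rho$, independent of $S$, with
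$$\mathbb E\|H-\tilde H\|^2\le2\lambda\,\mathrm{MI}(H;S).\tag{5}$$

## 3 The quadratic variation of a barycenter

Our main theorem follows from Prop. 5 and Prop. 6 below. Its converse is Theorem 7.

**Theorem 2.** *Let $\nu$ be a clock of dimension $D\ge\frac{2k+1}{2k+2}$, for instance Lebesgue measure. Let $(f_1,\dots,f_N)$ be an optimal coupling of Itô curves of order $k$ with clock $\nu$ and volatilities $\sigma_i$, and put $a_i=\sigma_i\sigma_i^T$. Then for every $t\in[0,1]$, as $m\to\infty$,*
$$\operatorname{Tr}\,[\bar f^{(k)}]^m_t\to\int_0^tv(\sigma_1,\dots,\sigma_N)\,d\nu\quad\text{in }L^1.\tag{6}$$
*If $\operatorname{Bar}(a_1,\dots,a_N)$ is well defined $\mathbb P\otimes\nu$-almost everywhere, then also*
$$[\bar f^{(k)}]^m_t\to\int_0^t\operatorname{Bar}(a_1,\dots,a_N)\,d\nu\quad\text{in }L^1.\tag{7}$$
*In particular, for scalar curves the limit is always $\int_0^t\big(\sum_i\xi_i|\sigma_i|\big)^2d\nu$.*

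**Remark 3.** *Each $a_i$ is a function of the path $f_i$, so the right-hand sides are defined on the space carrying the coupling. When the volatilities are deterministic, so are the limits, and they can be computed without solving the transport problem.*

Each $f_i$ comes with its own filtration. We attach $W_i$, $\sigma_i$ and other auxiliary variables to the coupling through their conditional laws given $f_i$. Stochastic calculus will only be applied to one curve at a time.

**Spectral size.** For a square-integrable random element $U$ of $\mathcal H$, let $\lambda_1(U)\ge\lambda_2(U)\ge\dots$ be the eigenvalues of $\mathbb E\,U\otimes U$. Put
$$\Phi_\lambda(U)=\sum_l\min(\lambda_l(U),\lambda)=\min_P\big\{\lambda\operatorname{rank}P+\mathbb E\|U-PU\|^2\big\},$$
where $P$ runs over finite-rank orthogonal projections. The second expression shows that $\Phi_\lambda(U+U')\le2\Phi_\lambda(U)+2\Phi_\lambda(U')$. Define
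$$p=\frac{2k+1}{2k+1+D},\qquad q=\frac1{1-p},\qquad |U|_*=\limsup_{\lambda\to0}\lambda^{-p}\Phi_\lambda(U).$$
Since $l\lambda_l\le\Phi_{\lambda_l}$, we have
$$|U|_*<A\quad\Longrightarrow\quad\lambda_l(U)\le(A/l)^q\ \text{ for all large }l.\tag{8}$$

**Lemma 4.** *Suppose that on each interval of a finite partition of $[0,1]$, the process $U$ is $C^k$, has square-integrable initial values, and satisfies $dU^{(k)}=b\,dt+\sigma\,dW$, with $b,\sigma$ as in Definition 1. If $b=0$ or $D\ge\frac{2k+1}{2k+2}$, then*
$$|U|_*\le C\Big(\mathbb E\int|\sigma|^2d\nu\Big)^{1-p},$$
*where $C$ depends only on $\nu$, $k$ and $d$.*

*Proof.* Write $U=U_0+U_1+U_2$, where $U_1$ is the $(k+1)$-fold primitive of $b$ and $U_2$ is the $k$-fold primitive of $\int_0^\cdot\sigma\,dW$. The rest $U_0$ lies in a fixed finite-dimensional space of piecewise polynomials, so $|U_0|_*=0$.

Let $b_j$ be the average of $b$ over each of $j$ equal cells. Then $U_1$ is within $j^{-k-1}\|b-b_j\|$ of a piecewise polynomial of degree $k+1$ on these cells. Hence $\Phi_\lambda(U_1)\le C\lambda j+o(j^{-2k-2})$. Taking $j=\lceil\varepsilon\lambda^{-1/(2k+3)}\rceil$ with $\varepsilon$ arbitrarily small gives $\Phi_\lambda(U_1)=o(\lambda^{(2k+2)/(2k+3)})$. The condition on $D$ is equivalent to $p\le\frac{2k+2}{2k+3}$, so $|U_1|_*=0$.

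Finally, let $w=\mathbb E\int|\sigma|^2d\nu$, which we may assume positive. Cut $[0,1]$ into cells of length $h$, the last possibly shorter, and merge consecutive cells that miss $\operatorname{supp}\nu$. By (3), at most $Ch^{-D}$ pieces remain. On each piece, replace $U_2$ by its Taylor polynomial of degree $k$ at the left endpoint. This is exact on pieces that miss the support. On any other cell $I$, the Itô isometry bounds the pointwise mean square error by $h^{2k}\,\mathbb E\int_I|\sigma|^2d\nu$. Therefore
$$\Phi_\lambda(U_2)\le C\lambda h^{-D}+h^{2k+1}w,$$
and we choose $h^{2k+1+D}=\lambda/w$. $\square$

**Freezing the volatility.** We now work under the assumptions of Theorem 2. Let $\delta\to0$ along a sequence. For each $\delta$, choose a finite partition $\mathcal J$ of $[0,1]$ into intervals, and elementary predictable processes $s_i$ with
$$\mathbb E\int|\sigma_i-s_i|^2d\nu\le\delta .$$
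We take $s_i$ equal, on each $J\in\mathcal J$, to a random matrix $s_{iJ}$ with finitely many values. Write $s_J=(s_{1J},\dots,s_{NJ})$.

From here on, constants $C$ do not depend on $\delta$ or on the cutoff $\lambda$. Estimates are asserted for $\lambda$ small enough depending on $\delta$. The symbols $o$ and $O$ refer to limits with $\delta$ fixed.

Define an operator $V:L^2(\nu)\to L^2([0,1])$ on scalar functions by
$$V\psi(t)=\int_{\inf J}^t\frac{(t-u)^k}{k!}\,\psi(u)\,\nu(du),\qquad t\in J\in\mathcal J.$$
It is injective, Hilbert–Schmidt, and acts separately on each $J$. So it has a singular value decomposition $V\psi_l=\sqrt{\kappa_l}\,e_l$ in which $(\psi_l)$ is an orthonormal basis of $L^2(\nu)$, and $\psi_l,e_l$ are supported in a single interval $J(l)$. Put
$$g_{il}=\int\psi_l\,dW_i,\qquad G_i=\sum_l\sqrt{\kappa_l}\,g_{il}\,e_l,\qquad r_i=f_i-s_iG_i .$$
For fixed $i$, the $g_{il}$ are independent standard Gaussian vectors. On each $J$ we have $dG_i^{(k)}=dW_i$ and $dr_i^{(k)}=b_i\,dt+(\sigma_i-s_i)\,dW_i$. Lemma 4 gives
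$$|f_i|_*,\ |\bar f|_*,\ |G_i|_*<C,\qquad |r_i|_*<\eta:=C\delta^{1-p}.\tag{9}$$
We may assume $\eta\le1$.

Let $Q$ be the projection onto the span of the $xe_l$ with $x\in\mathbb R^d$ and $\kappa_l>\lambda$. It commutes with multiplication by $s_i$. Set
$$n=\lambda^{p-1},\qquad H_i=G_i-QG_i,\qquad \tau_J=\sum_{l:\ J(l)=J,\ \kappa_l\le\lambda}\kappa_l .$$
Thus $H_i$ is the high-frequency part of $G_i$. It is independent of $QG_i$, and its covariance $\Gamma$ has norm at most $\lambda$. By (9), $\operatorname{rank}Q\le Cn$. The Taylor approximation in Lemma 4, applied on $J$ alone with $h^{2k+1+D}=\lambda$, together with (3), gives
$$\tau_J\le\Phi_\lambda(1_JG_i)\le C\lambda^p\nu(J)+C\lambda .\tag{10}$$

The frozen volatilities may depend on $H_i$, but a law of large numbers makes this harmless. For a deterministic operator $T$,
$$\operatorname{Var}\|TH_i\|^2\le2\|T\|_{op}^4\,\lambda\operatorname{Tr}\Gamma\le C\|T\|_{op}^4\lambda^{1+p},$$
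and $\lambda^{1+p}=o(\lambda^{2p})$. Now let $T$ be random, with its norm and its number of possible values bounded as $\lambda\to0$. Summing over these values, we get
$$\mathbb E\|TH_i\|^2=\mathbb E\operatorname{Tr}(T\Gamma T^*)+o(\lambda^p).\tag{11}$$
In particular, if $\beta$ is a random matrix-valued step function on $\mathcal J$ with finitely many values, then
$$\mathbb E\|\beta H_i\|^2=\sum_J\tau_J\,\mathbb E|\beta_J|^2+o(\lambda^p)\le C\lambda^p\,\mathbb E\int|\beta|^2d\nu+o(\lambda^p).\tag{12}$$

**Optimality at high frequencies.** We show that the $H_i$ are coupled almost optimally, by comparing with a coupling in which they are aligned. The possible gain is only of order $\lambda^p$, so the low frequencies must be kept in place very accurately. We cannot simply condition on them, since through the drift and the volatility they may determine the high frequencies. We condition instead on a noisy measurement, whose precision in each direction matches the sensitivity of the cost.

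**Proposition 5.** *We have*
$$\limsup_{\delta\to0}\ \limsup_{\lambda\to0}\ \lambda^{-p}\Big(\sum_J\tau_J\,\mathbb E\,v(s_J)-\mathbb E\Big\|\sum_i\xi_is_iH_i\Big\|^2\Big)\le0 .$$

*Proof.* Fix $\varepsilon\in(0,1)$. Write $U\approx U'$ if $\lim_{\delta\to0}\limsup_{\lambda\to0}\lambda^{-p}\,\mathbb E\|U-U'\|^2=0$.

*Step 1: splitting the space.* Let $P_i$ attain the minimum in $\Phi_\lambda(r_i)$, and let $P$ project onto the sum of the ranges of $Q,P_1,\dots,P_N$. Write $P^\perp=\mathrm{Id}-P$. By (9),
$$\operatorname{rank}P\le Cn,\qquad\operatorname{rank}(P-Q)\le N\eta n,\qquad\mathbb E\|P^\perp r_i\|^2\le\eta\lambda^p .$$
Since $Q$ commutes with $s_i$,
$$P^\perp f_i=s_iH_i-(P-Q)s_iH_i+P^\perp r_i .$$
To bound the middle term, split $s_i=s_i1_{|s_i|\le L}+s_i1_{|s_i|>L}$. By (11) and (12),
$$\limsup_{\lambda\to0}\lambda^{-p}\,\mathbb E\|(P-Q)s_iH_i\|^2\le2L^2N\eta+C\,\mathbb E\int|s_i|^21_{|s_i|>L}\,d\nu .$$
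As $s_i\to\sigma_i$ in $L^2(\mathbb P\otimes\nu)$, the right side vanishes when $\delta\to0$ and then $L\to\infty$. Hence
$$P^\perp f_i\approx s_iH_i .\tag{13}$$

*Step 2: measuring the low frequencies.* We have
$$Pf_i=s_iQG_i+u_i,\qquad u_i=Qr_i+(P-Q)f_i .$$
Let $\Sigma=\mathbb E\,P\bar f\otimes P\bar f$. Let $\gamma_i$ be standard Gaussian on the range of $P$, independent of everything else, and define
$$y_i=(\varepsilon\lambda)^{-1}\Sigma^{1/2}u_i+\gamma_i,\qquad S_i=(s_i,QG_i,y_i).$$
We claim that
$$\mathrm{MI}(H_i;S_i)\le C_\varepsilon\,\eta^{1/4}n+o(n).\tag{14}$$

By the chain rule,
$$\mathrm{MI}(H_i;S_i)=\mathrm{MI}(H_i;QG_i)+\mathrm{MI}(H_i;s_i\mid QG_i)+\mathrm{MI}(H_i;y_i\mid QG_i,s_i).$$
The first term is zero. The second is $O(1)$, as $s_i$ has finitely many values. The third is at most $\mathrm{MI}(\Sigma^{1/2}u_i;y_i)$, as $\gamma_i$ is independent of $(G_i,s_i,u_i)$. So (4) gives
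$$\mathrm{MI}(H_i;S_i)\le O(1)+\tfrac12\sum_{l\le Cn}\log(1+\varepsilon^{-2}x_l),\qquad x_l=\lambda^{-2}\lambda_l(\Sigma^{1/2}u_i).$$

The numbers $\lambda_l(U)^{1/2}$ are the singular values of the map $h\mapsto\langle U,h\rangle$ from $\mathcal H$ to $L^2(\mathbb P)$. The singular value inequalities for sums and products therefore give
$$\lambda_{3l-2}(\Sigma^{1/2}u_i)\le\lambda_l(\bar f)\,\lambda_{2l-1}(u_i)\le2\lambda_l(\bar f)\big(\lambda_l(r_i)+\lambda_l(f_i)1_{l\le N\eta n}\big).$$
Insert (8), (9) and $\lambda=n^{-q}$. For all $l\ge l_0$, where $l_0$ does not depend on $\lambda$, we obtain
$$x_{3l-2}^{1/(4q)}\le C\,(n/l)^{1/2}\big(\eta^{1/4}+1_{l\le N\eta n}\big).$$
The sum of the right side over $l\le Cn$ is at most $C\eta^{1/4}n$. The $x_l$ decrease, $\log(1+x)\le4q\,x^{1/(4q)}$, and the first $3l_0$ logarithms contribute $O(\log n)$. This proves (14).

By (5), there is a copy $\tilde H_i$ of $H_i$, independent of $S_i$, with $\tilde H_i\approx H_i$; here we use $\lambda n=\lambda^p$. Truncating $s_i$ as in Step 1, and applying (12) to both $H_i$ and $\tilde H_i$, gives $s_i\tilde H_i\approx s_iH_i$. Thus
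$$P^\perp f_i\approx s_i\tilde H_i .\tag{15}$$

*Step 3: a competing coupling.* For each value of $s_J$, choose a maximizer $R_J$ in (1). Conditionally on all variables introduced so far, draw independent vectors $(g^*_{1l},\dots,g^*_{Nl})\sim\mathcal N(0,R_{J(l)})$, and set $H_i^*=\sum_{\kappa_l\le\lambda}\sqrt{\kappa_l}\,g^*_{il}e_l$. Then
$$\mathbb E\Big\|\sum_i\xi_is_iH_i^*\Big\|^2=\sum_J\tau_J\,\mathbb E\,v(s_J).\tag{16}$$

The diagonal blocks of $R_J$ are identities, so each $H_i^*$ is a copy of $H_i$ independent of $S_i$. Hence $(S_i,H_i^*)$ has the same law as $(S_i,\tilde H_i)$. Sampling from the corresponding conditional law, we obtain $(f_i',u_i',\gamma_i')$ with
$$(f_i',u_i',\gamma_i',S_i,H_i^*)\ \overset{d}{=}\ (f_i,u_i,\gamma_i,S_i,\tilde H_i).$$
In particular, $(f_1',\dots,f_N')$ is a coupling of the original laws, and (15) gives
$$P^\perp f_i'\approx s_iH_i^* .\tag{17}$$

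*Step 4: comparing the costs.* The identities for $Pf_i$ and $y_i$ in Step 2 also hold for the primed variables, with the same $S_i$. Subtracting them gives
$$\Sigma^{1/2}P(f_i'-f_i)=\varepsilon\lambda(\gamma_i-\gamma_i').$$
Write $P\bar f=\Sigma^{1/2}\zeta$ with $\mathbb E\|\zeta\|^2=\operatorname{rank}\Sigma\le Cn$, and let $\bar f'=\sum_i\xi_if_i'$. Convexity and Cauchy–Schwarz yield
$$\mathbb E\|P\bar f'\|^2-\mathbb E\|P\bar f\|^2\ge2\,\mathbb E\langle P\bar f,P(\bar f'-\bar f)\rangle=2\varepsilon\lambda\sum_i\xi_i\,\mathbb E\langle\zeta,\gamma_i-\gamma_i'\rangle\ge-C\varepsilon\lambda^p,$$
with $C$ independent of $\varepsilon$. Optimality means $\mathbb E\|\bar f\|^2\ge\mathbb E\|\bar f'\|^2$, so
$$\mathbb E\|P^\perp\bar f'\|^2-\mathbb E\|P^\perp\bar f\|^2\le C\varepsilon\lambda^p .$$
By (13) and (17), we may replace $P^\perp\bar f$ and $P^\perp\bar f'$ by $\sum_i\xi_is_iH_i$ and $\sum_i\xi_is_iH_i^*$ in the iterated limit. This is legitimate because both sums have second moment at most $C\lambda^p$, by (10), (12) and (16). In view of (16), the iterated limit in the statement is at most $C\varepsilon$. It does not depend on $\varepsilon$, which finishes the proof. $\square$

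**From frequencies to increments.** For each value of $s_J$, choose matrices $\beta_{iJ}$ and $\Theta_J$ satisfying (2). Let $\mathbf W=(W_1,\dots,W_N)$. As before, $I$ runs over the cells of length $1/m$.

**Proposition 6.** *We have*
$$\lim_{\delta\to0}\ \limsup_{m\to\infty}\ \mathbb E\sum_{J\in\mathcal J}\sum_{I\subset J}|\Theta_J\mathbf W(I)|^2=0 .$$

*Proof.* Put $z_l=\Theta_{J(l)}(g_{1l},\dots,g_{Nl})$. By (2), (12) and Prop. 5, there are numbers $\theta=\theta(\delta)\to0$ such that, for all small $\lambda$,
$$\sum_{\kappa_l\le\lambda}\kappa_l\,\mathbb E|z_l|^2=\sum_i\mathbb E\|\beta_iH_i\|^2-\mathbb E\Big\|\sum_i\xi_is_iH_i\Big\|^2\le\theta\lambda^p .$$
Apply this on each range $2^j\lambda<\kappa_l\le2^{j+1}\lambda$ for which $2^{j+1}\lambda$ is small enough. Only a bounded number of indices with $\kappa_l>\lambda$ is left out. Since $p<1$, summation gives
$$\sum_{\kappa_l>\lambda}\mathbb E|z_l|^2\le C\theta\lambda^{p-1}+O(1).\tag{18}$$

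Fix $\alpha\in(0,1/4)$, and take $h=\alpha/m$ and $\lambda=h^{2k+1+D}$, so that $\lambda^{p-1}=h^{-D}$. Split
$$W_i(I)=\sum_l\Big(\int_I\psi_l\,d\nu\Big)g_{il}=W_i^{\rm lo}(I)+W_i^{\rm hi}(I)$$
according to whether $\kappa_l>\lambda$ or $\kappa_l\le\lambda$.

For $I\subset J$ we have $\Theta_J\mathbf W^{\rm lo}(I)=\int_I\sum_{\kappa_l>\lambda}z_l\psi_l\,d\nu$. Cauchy–Schwarz, the bound $\nu(I)\le Cm^{-D}$ and (18) give
$$\mathbb E\sum_J\sum_{I\subset J}|\Theta_J\mathbf W^{\rm lo}(I)|^2\le C\theta\alpha^{-D}+o(1).\tag{19}$$

For the other part, let $\Pi$ project $L^2(\nu)$ onto the span of the $\psi_l$ with $\kappa_l\le\lambda$. Then $\mathbb E|W_i^{\rm hi}(I)|^2=d\,\|\Pi1_I\|_{L^2(\nu)}^2$. Choose a smooth function $0\le\chi\le1$, supported inside $I$ and equal to $1$ at distance more than $h$ from its endpoints, with $|\chi^{(k+1)}|\le Ch^{-k-1}$. Taylor's formula gives $\chi=(-1)^{k+1}V^*\chi^{(k+1)}$. Since $\|\Pi V^*\|_{op}^2\le\lambda$,
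$$\|\Pi1_I\|^2_{L^2(\nu)}\le2\|1_I-\chi\|^2_{L^2(\nu)}+2\lambda\|\chi^{(k+1)}\|^2\le Ch^D .$$
Cells that miss $\operatorname{supp}\nu$ contribute nothing. By (3), the variable $\sum_{I\subset J}|W_i^{\rm hi}(I)|^2$ therefore has mean at most $C\alpha^D\nu(J)+o(1)$.

Its variance tends to zero. Indeed, the Gaussian vector $(W_i^{\rm hi}(I))_I$ has covariance dominated by that of $(W_i(I))_I$, which has norm at most $Cm^{-D}$ and trace at most $d$. As $\Theta_J$ is bounded and $|\Theta_J|^2\le v(s_J)$, it follows that
$$\mathbb E\sum_J\sum_{I\subset J}|\Theta_J\mathbf W^{\rm hi}(I)|^2\le C\alpha^D\sum_J\nu(J)\,\mathbb E\,v(s_J)+o(1)\le C\alpha^D+o(1).\tag{20}$$
Combine (19) and (20), and let $m\to\infty$, $\delta\to0$ and $\alpha\to0$, in that order. $\square$

*Proof of Theorem 2.* For fixed $\delta$, a bounded number of cells is not contained in any $J$. Their contribution to $[\bar f^{(k)}]_t^m$ vanishes in $L^1$, since $\nu$ has no atoms. For the other cells, the Itô isometry applied to each curve gives
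$$\mathbb E\sum_J\sum_{I\subset J}\Big|\bar f^{(k)}(I)-\sum_i\xi_is_{iJ}W_i(I)\Big|^2\le2\delta+O(1/m).\tag{21}$$
By (2),
$$\Big|\sum_i\xi_is_{iJ}W_i(I)\Big|^2=\sum_i|\beta_{iJ}W_i(I)|^2-|\Theta_J\mathbf W(I)|^2 .$$
Sum this over the cells in $[0,t]$. Each $\beta_{iJ}$ has finitely many values and each $W_i$ is a Brownian motion, so the first term converges in $L^1$ to $\int_0^t\sum_i|\beta_i|^2d\nu=\int_0^tv(s)\,d\nu$. As $\delta\to0$, this tends in $L^1$ to $\int_0^tv(\sigma)\,d\nu$, because $v^{1/2}$ is Lipschitz. The second term vanishes in the same iterated limit by Prop. 6. With (21) and Cauchy–Schwarz, this proves (6).

For (7), let $\mathbf x=(f_1^{(k)},\dots,f_N^{(k)})$ and divide $[0,t]$ into $2^j$ equal intervals. On each such interval $[t',t'']$ of positive mass, set
$$A^{j,m}=\frac{[\mathbf x]^m_{t''}-[\mathbf x]^m_{t'}}{\nu([t',t''])}\ge0 .$$
As $m\to\infty$, the blocks $A^{j,m}_{ii}$ converge in $L^1$ to the $\nu$-averages of $a_i$ over these intervals. By (6), $\operatorname{Tr}\bar A^{j,m}$ converges to the averages of $v(\sigma)$. By martingale convergence, we can let $j=j(m)\to\infty$ so slowly that $A^m=A^{j(m),m}$ satisfies
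$$A^m_{ii}\to a_i,\qquad\operatorname{Tr}\bar A^m\to v(\sigma)\qquad\text{in }L^1(\mathbb P\otimes\nu|_{[0,t]}).$$

Every subsequence has a further subsequence along which these limits hold almost everywhere. Along it, $A^m$ is pointwise bounded, and each of its limit points is a maximizer in (1). Hence $\bar A^m\to\operatorname{Bar}(a_1,\dots,a_N)$ in measure. The convergence holds in $L^1$, because $|\bar A^m|\le\operatorname{Tr}\bar A^m$ is uniformly integrable. Finally, $[\bar f^{(k)}]^m_t-\int_0^t\bar A^md\nu$ is positive semidefinite, and its trace tends to zero in $L^1$ by (6). This proves (7). $\square$

**Sharpness.** The condition on $D$ entered only through the drift term in Lemma 4. When it fails, a drift can replay the earlier fluctuations with greater weight in $L^2$ than they had themselves. The replay then decides the coupling.

**Theorem 7.** *Let $\nu$ be any clock of dimension $D<\frac{2k+1}{2k+2}$, and let $t<1$. There are two centered scalar GPs, both Itô curves of order $k$ with clock $\nu$, volatility $1$ and adapted drift, that have the same law on $[0,t]$, and whose barycenter with equal weights is unique and vanishes identically on $[0,t]$.*

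For $t$ close to $1$ we have $\nu([0,t])>0$, so (6) fails for these GPs.

*Proof.* Since $D<1$, the support of $\nu$ is closed and Lebesgue null. So there are $t<t_0<t_1<t_2<1$ such that $[t_0,t_2]$ misses it. Let $F$ be the $k$-fold primitive of $W$. Put $Y=\chi F$, where $0\le\chi\le1$ is smooth, equal to $1$ on $[0,t_0]$ and to $0$ on $[t_1,1]$.

As $F$ is a polynomial on $[t_0,t_2]$, the whole path $Y$ is $\mathcal F_{t_0}$-measurable. Write its Karhunen–Loève expansion as $Y=\sum_l\sqrt{\lambda_l}\,g_l\,e_l$. Lemma 4 with $b=0$ and (8) give $\lambda_l\le\lambda_l(F)\le Cl^{-q}$.

Choose orthonormal functions $\phi_l\in C_c^\infty(t_1,t_2)$ with $\|\phi_l^{(k+1)}\|\le Cl^{k+1}$. For instance, pick $\phi_l$ orthogonal to its $l-1$ predecessors in the span of $l$ disjoint translates of a bump whose width is scaled by $1/l$. Define
$$Z=2\sum_l\sqrt{\lambda_l}\,g_l\,\phi_l .$$
The assumption on $D$ says that $q=1+(2k+1)/D>2k+3$. Hence
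$$\mathbb E\|Z^{(k+1)}\|^2\le C\sum_ll^{2k+2-q}<\infty .$$
Let $X$ be the $k$-fold primitive of $(W-W(t_2))1_{[t_2,1]}$. Then $f_\pm=Y\pm Z+X$ are Gaussian Itô curves of the required kind.

In any coupling, write $f_\pm=Y_\pm\pm Z_\pm+X_\pm$. The three parts have disjoint supports, and $\langle Z_+,Z_-\rangle=4\langle Y_+,Y_-\rangle$. Therefore
$$\mathbb E\langle f_+,f_-\rangle=-3\,\mathbb E\langle Y_+,Y_-\rangle+\mathbb E\langle X_+,X_-\rangle\le3\,\mathbb E\|Y\|^2+\mathbb E\|X\|^2,$$
with equality exactly when $Y_-=-Y_+$ and $X_-=X_+$. This choice is a coupling, since $Y$ is symmetric and independent of $X$. The unique barycenter is thus the law of $Z+X$, which vanishes on $[0,t]$. $\square$

## 4 Examples

Throughout this section, $\nu$ is Lebesgue measure.

**GP regression.** A scalar Matérn process of smoothness $k+\frac12$ solves $(\omega+\partial_t)^{k+1}f=c\,\dot W$ with $\omega,c>0$. It is an Itô curve of order $k$ with volatility $c$. Its posterior after finitely many observations with Gaussian noise can be realized by adding to $f$ a finite combination of kernel sections with Gaussian coefficients. These sections lie in the Sobolev space $H^{k+1}$, so only the drift and the initial values change.

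By Theorem 2, the $k$-th derivative of a barycenter of such posteriors has quadratic variation $(\sum_i\xi_ic_i)^2\,t$, whatever the data and the observation sites. A member with smoother paths enters with $c_i=0$. The kernel regression of [12] is a barycenter with kernel weights, so on these populations it performs ordinary kernel regression on the $c_i$. For curves in $\mathbb R^3$ with invertible deterministic diffusion matrices, (7) reduces the question to one $3\times3$ barycenter at each point.

**The coupling is synchronous only at small scales.** Return to the example of Sec. 1, and write $f_i=V_i\dot W$. Rotating the white noise of $f_2$ by an orthogonal operator $O$ gives $\mathbb E\langle f_1,f_2\rangle=\operatorname{Tr}(V_1^*V_2O)$. If $O=\mathrm{Id}$ is optimal, then $V_1^*V_2$ is symmetric. Its kernel is $\sigma_1(s)(1-\max(s,t))\sigma_2(t)$, so this forces $\sigma_1/\sigma_2$ to be constant.

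In every other case, the barycenter has strictly larger total variance than the martingale $\int_0^\cdot\frac12(\sigma_1+\sigma_2)\,dW$. By Theorem 2, the two processes nevertheless have the same quadratic variation.

**Adapted transport behaves differently.** Let $f_\pm(t)=W_\pm(t)\pm5(t-\frac12)_+W_\pm(\frac12)$. Suppose that $W_+$ and $W_-$ are required to be Brownian motions in a common filtration, with instantaneous correlation $\rho$. Computing as in [11],
$$\mathbb E\langle f_+,f_-\rangle=\int_0^1\Big(1-s-\tfrac{25}{24}1_{s<1/2}\Big)\,\mathbb E\rho(s)\,ds .$$
The best such coupling has $\rho=-1$ on $[0,\frac12]$, and its midpoint vanishes there. The unconstrained barycenter has quadratic variation $t$. So the causality constraint can erase fluctuations that ordinary transport retains.

## 5 Discussion and future work

For Itô curves, the principle of [12] that a barycenter should retain inherent variation holds exactly at small scales. Among all couplings, the optimal ones give the average the largest possible quadratic variation, measured by its trace, although the cost does not involve this quantity. Gaussianity of the curves plays no role. What matters is that the Brownian fluctuations outweigh the drift at high frequencies, and Theorem 7 locates the dimension at which they cease to do so.

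Several questions remain. We have not shown that the barycenter is itself an Itô curve, and we give no rate in Theorem 2. The GPs in Theorem 7 are degenerate, and we have not constructed non-degenerate ones. Fractional smoothness and higher-dimensional index sets would need substitutes for Lemma 4 and for the estimates leading to (20). Finally, populations consisting only of analytic curves, such as the squared-exponential temperature GPs of [12], have no quadratic variation at any order and call for a different measure of fine structure.
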